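\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\M}{\mathcal M}
\newcommand{\tS}{\widetilde S}
\newcommand{\supp}{\operatorname{supp}}

\title{Rigid Binder Sets: Distribution-Free Identifiability of Local Protein-Molecule Interactions at High Contact Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Virtual-screening models are trained on pairs that chemists chose to test and then reported as active. Existing identifiability results read the latent interaction off the density of these pairs, so they need a model of how the pairs were chosen. We allow an arbitrary unknown positive testing density on a known open region, and assume that activity is defined by a cut-off. The data then reveal only the \emph{set} of binders. The score is a smooth sum of interaction terms in unknown nonlinear coordinates, plus arbitrary molecule and protein effects, and each coordinate shares terms with at most $d$ coordinates of its own modality. When the boundary of the binder set has Levi rank (``contact rank'') at least $5d+3$, we prove the following.
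(i)~Near generic boundary points, the binder set determines the score up to a factor $A(x)B(y)$.
(ii)~For sufficiently nonlinear pairwise interactions between $d$-dimensional concepts, it determines each concept, and the factor is a constant. Among real-analytic scores, any patch of the boundary determines the concepts, the interaction graph and the whole score up to scale. Among smooth scores, we assume that the boundary is connected and reaches a dense set of molecules and of proteins.
(iii)~In this smooth setting, a sparsest fit is correct on all untested pairs if the boundary covers each interacting concept pair. This condition is also necessary when the cut-off is regular and the tested region has connected slices.
The rank threshold has the optimal order in $d$. The rank and nonlinearity conditions hold for $\sum_{ij}\M_{ij}\tanh\langle c_i^M,c_j^P\rangle$ whenever the mask has no zero row or column and contains eleven disjoint edges.
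\end{abstract}

\section{Introduction}

A binding database records two processes. Chemistry decides which pairs bind, and people decide which pairs are tested. Compounds are often designed for the target against which they are assayed, so molecules and proteins are dependent before any measurement is made. Screening models can learn the way a dataset was assembled instead of the mechanism of binding~\cite{chen}.

Li, Tian and Zhang~\cite{causalbind} recently asked what binder-only data reveal about that mechanism. They model the binding score as a sum of interactions between latent molecule and protein concepts. Their component-wise theorem concerns scalar concepts, masks with antichain supports, and competitors that are affinely related to the truth and no denser. A further proposition allows nonlinear reparameterizations under a linear independence condition. Morioka and Hyv\"arinen~\cite{morioka} prove nonlinear identifiability for a closely related pairwise model.

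These arguments all equate the cross-derivatives of the observed log-density with those of the score. In~\cite{causalbind} this step rests on independence before selection and on a log-linear selection probability. An unknown testing bias destroys it. Even without such a bias, the score is recovered only up to additive functions of one modality, which leaves the ranking of molecules for a target undetermined. Finally, the motivating hypothesis of~\cite{causalbind}, that sparse interactions are what allow generalization, is supported there by experiments only.

We therefore ask whether the mechanism can be recovered when the observed frequencies are not trusted at all. Suppose that we know only \emph{which} pairs pass an activity cut-off. This is a single level set of the score, seen through unknown nonlinear encoders. With one encoder for the whole pair, it would say nothing locally, because every hypersurface is a coordinate hyperplane in some chart. But the molecule and the protein are encoded separately. We show that this makes the level set rigid once enough local interactions are active.

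Our contributions are as follows.
(i)~We prove a rigidity theorem. Two smooth $d$-local scores with the same binder set differ by a factor $A(x)B(y)$ near generic boundary points of contact rank at least $5d+3$ (Theorem~\ref{thm:rigid}). No nonlinearity is needed, and terms may be many-body and overlapping. The statement fails at rank $2d$, and at rank $4$ when $d=1$.
(ii)~For sufficiently nonlinear pairwise interactions, under either coverage or analyticity, we deduce identifiability of vector-valued concepts and remove the factor $A(x)B(y)$ (Theorem~\ref{thm:ident}). This covers the compatibility $\tanh\langle\cdot,\cdot\rangle$ proposed as future work in~\cite{causalbind}, for masks with a large enough matching and no isolated concept (Corollary~\ref{cor:mask}).
(iii)~In the smooth setting we determine what sparsity contributes to generalization. It reduces the required coverage from all concept pairs to the interacting ones. Both requirements are exact for regular cut-offs and tested regions with connected slices (Theorem~\ref{thm:gen}).
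App.~\ref{app:related} discusses related work.

\section{Theoretical Analysis: Local Binding under Arbitrary Testing Bias}

\subsection{Causal Model: Binding as a Cut-off on Tested Pairs}

Molecules $x\in\X$ and proteins $y\in\Y$ range over connected open subsets of Euclidean spaces. Smooth means $C^\infty$. An \emph{encoder} is a smooth submersion from $\X$ or $\Y$ to a Euclidean space. Directions along its fibres are nuisance variation.

\begin{definition}[Local scores and token scores]
A score is \emph{$d$-local} if, for some encoders $z^M,z^P$ and smooth functions $a,b,\phi_e$, it is a finite sum
\[
S(x,y)=a(x)+b(y)+\sum_e\phi_e\big(z^M_{I_e}(x),z^P_{J_e}(y)\big)
\]
in which every set $N(i)=\{i\}\cup\bigcup_{e:\,i\in I_e}I_e$ and every set $N'(j)=\{j\}\cup\bigcup_{e:\,j\in J_e}J_e$ has at most $d$ elements.

A \emph{token score} has the form
\[
S(x,y)=a(x)+b(y)+\sum_{i=1}^{K_M}\sum_{j=1}^{K_P}\phi_{ij}\big(c_i^M(x),c_j^P(y)\big).
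\]
Here $(c_i^M)_i$ and $(c_j^P)_j$ are encoders, and each concept, or token, takes values in $\R^d$ and has connected level sets. The \emph{graph} of $S$ is $E=\{(i,j):\partial_1\partial_2\phi_{ij}\not\equiv0\}$, where $\phi_{ij}$ is defined on the product of the ranges of its two tokens.
\end{definition}

Every token score is $d$-local, however dense its graph. We fix $d$ throughout. Competing scores may differ in everything else, including the number of concepts.

\begin{assumption}[Arbitrary testing]\label{ass:test}
Tested pairs have an unknown density $p^{\mathcal T}$ that is positive on a known open set $\Omega\subseteq\X\times\Y$ and zero elsewhere.
\end{assumption}

\begin{assumption}[Activity cut-off]\label{ass:cut}
A tested pair is reported as a binder with an unknown probability $q(x,y)$, which is positive exactly when $S(x,y)>0$.
\end{assumption}

The data have density $p^{\mathcal D}\propto p^{\mathcal T}q$. Assumption~\ref{ass:test} permits arbitrary hidden confounding between molecule and protein within $\Omega$. Assumption~\ref{ass:cut} permits pair-dependent false-negative rates. A smooth target-specific cut-off is absorbed into $b$.

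We say that $\tS$ \emph{fits} if $\Omega\cap\{\tS>0\}$ equals the \emph{binder set} $\Omega\cap\{S>0\}$ up to a null set. A score can generate $p^{\mathcal D}$ under the two assumptions if and only if it fits. Indeed, $p^{\mathcal D}$ determines the binder set up to a null set, and a fitting score can reuse $p^{\mathcal T}$ and $q$ after a change on a null set.

Our positive results use only the binder set, so the identifiability theorems apply to any experiment that reveals it. For instance, suppose that inactive pairs are recorded too, and a pair is labelled active with probability above $1/2$ exactly when $S>0$, as in~\cite{manski}. This includes logistic noise with an unknown pair-dependent temperature.

\begin{definition}[Marginal pairs and contact rank]
The \emph{marginal pairs} form the hypersurface
\[
\Sigma=\{(x,y)\in\Omega:\ S=0,\ d_xS\ne0,\ d_yS\ne0\}.
\]
The \emph{contact rank} $\rho$ at a marginal pair is the rank of the bilinear form $d_xd_yS$ on $\ker d_xS\times\ker d_yS$. We write $\Sigma^*$ for the open subset of $\Sigma$ where $\rho\ge5d+3$.
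\end{definition}

In geometric terms, $\rho$ is the rank of the Levi form of $\Sigma$. It is unchanged by reparameterizing either modality, or by multiplying $S$ by a positive function. Always $\rho\ge\operatorname{rank}(d_xd_yS)-2$.

\subsection{Identifiability Results}

We begin with the obstructions, and then turn to rigidity, concepts and generalization.

\begin{theorem}[Non-identifiability]\label{thm:neg}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\Omega$ has compact closure in $\X\times\Y$, and replace Assumption~\ref{ass:cut} by the logistic model $q=\sigma(S)$. Then every smooth score can generate $p^{\mathcal D}$.
\item For every $d$, there are real-analytic token scores $S,\tS$ with the same sign everywhere and $\rho=2d$ on $\Sigma$, such that $\tS$ mixes the concepts of $S$ and equals $A(x)B(y)S$ on no open set. For $d=1$ there is such a pair with $\rho=4$. In both cases $S$ satisfies Condition~3.i below.
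\item There are bilinear token scores $S$ of arbitrarily large contact rank such that $A(x)B(y)S$ is a token score for some nonconstant positive $A,B$.
\end{enumerate}
\end{theorem}

\paragraph{Remark 1.} Part~(a) explains why we assume a cut-off. Part~(b) shows that a rank condition growing linearly in $d$ is unavoidable. Part~(c) shows that the factors in the next theorem cannot be dropped. The proof is in App.~\ref{app:neg}.

\begin{theorem}[Rigidity of the binder set]\label{thm:rigid}
Let $S$ and $\tS$ be $d$-local, and suppose that $\tS$ fits. Then each point of a dense open subset of $\Sigma^*$ has a neighbourhood in $\X\times\Y$ on which
\begin{equation}\label{eq:gauge}
\tS(x,y)=A(x)\,B(y)\,S(x,y)
\end{equation}
for smooth positive functions $A,B$. If $S$ and $\tS$ are real-analytic and $\Sigma^*\neq\emptyset$, then for all $x,\bar x\in\X$ and $y,\bar y\in\Y$,
\begin{equation}\label{eq:cross}
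\tS(x,y)\tS(\bar x,\bar y)\,S(x,\bar y)S(\bar x,y)=\tS(x,\bar y)\tS(\bar x,y)\,S(x,y)S(\bar x,\bar y).
\end{equation}
\end{theorem}

\paragraph{Remark 2.} Without locality, the ratio $\tS/S$ could be any positive function of the pair. The theorem forces it to separate, although the encoders of the two scores are unrelated. The conclusion holds on both sides of the boundary, so binary outcomes carry quantitative information about the score. The proof is in App.~\ref{app:rigid}.

\begin{theorem}[Identifiability of concepts and score]\label{thm:ident}
Let $S$ and $\tS$ be token scores, and suppose that $\tS$ fits. Assume:
\begin{enumerate}[leftmargin=3em]
\item[3.i] \underline{(Sufficient nonlinearity)} Put $s_i(t,y)=\sum_j\phi_{ij}(t,c_j^P(y))$. For a dense set of $x\in\X$, the constant $1$ and the functions
\[
y\mapsto\partial_t^\alpha s_i(c_i^M(x),y),\qquad i\in[K_M],\quad 1\le|\alpha|\le4,
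\]
are linearly independent on every nonempty open subset of $\Y$. The same holds with the modalities exchanged.
\end{enumerate}
Assume also one of the following:
\begin{enumerate}[leftmargin=3em]
\item[3.ii] \underline{(Smooth case)} $\Sigma$ is connected, its projections to $\X$ and $\Y$ are dense, and $\Sigma^*$ is dense in $\Sigma$.
\item[3.iii] \underline{(Analytic case)} $S$ and $\tS$ are real-analytic, and $\Sigma^*\ne\emptyset$.
\end{enumerate}
Then there are injections $\pi,\varsigma$ of the concept indices and diffeomorphisms $h_i^M,h_j^P$ such that
\[
\tilde c^M_{\pi(i)}=h_i^M\circ c_i^M\ \text{ on }\X,\qquad \tilde c^P_{\varsigma(j)}=h_j^P\circ c_j^P\ \text{ on }\Y.
\]
Under 3.ii, there is a constant $\kappa>0$ such that $\tS=\kappa S$ on an open subset of $\X\times\Y$ containing a dense subset of $\Sigma$. Under 3.iii, $\tS=\kappa S$ on all of $\X\times\Y$ for some $\kappa>0$, and the graph of $\tS$ is $(\pi\times\varsigma)(E)$.
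\end{theorem}

\paragraph{Remark 3.} In the analytic case $\Omega$ may be an arbitrarily small neighbourhood of one point of $\Sigma^*$. The recovered score includes the effects $a$ and $b$, so it fixes the ranking of all molecules for every target. We assume no antichain condition, affine relation or minimality. The proof is in App.~\ref{app:ident}.

\medskip
Smooth scores have no analytic continuation, and generalization must come from the reuse of interaction terms. Call a concept pair $(i,j)$ \emph{covered} if the set
\[
\Sigma_{ij}=\{(c_i^M(x),c_j^P(y)):(x,y)\in\Sigma\}
\]
is dense in $c_i^M(\X)\times c_j^P(\Y)$.

\begin{theorem}[Generalization to untested pairs]\label{thm:gen}
Let $S$ be a token score with graph $E$ that satisfies Conditions~3.i and~3.ii.
\begin{enumerate}[label=(\alph*)]
\item If every edge is covered, then every fitting token score with at most $|E|$ edges is a positive multiple of $S$ on all of $\X\times\Y$, and has graph $E$ up to relabelling.
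\item If every concept pair is covered, the same holds for every fitting token score with $K_M$ and $K_P$ concepts, without a bound on its edges.
\item Conversely, let $(i,j)$ be uncovered. Suppose that the cut-off is regular, meaning that every zero of $S$ in $\Omega$ is marginal. Suppose also that each slice $\Omega\cap\{c_i^M=s,\ c_j^P=t\}$ is connected or empty. Then there is a smooth $\chi$ such that, for every $\tau>0$, the score $S+\tau\chi(c_i^M,c_j^P)$ fits and is not a multiple of $S$. Its graph lies in $E\cup\{(i,j)\}$.
\end{enumerate}
\end{theorem}

\paragraph{Remark 4.} This makes the hypothesis of~\cite{causalbind} precise. For example, let
\[
S=x_0+y_0+\sum_{i=1}^{11}\tanh(x_iy_i),\qquad \Omega=\{|x_1-y_2|<\varepsilon\}\subset\R^{12}\times\R^{12}.
\]
Testing ties together two concepts that do not interact. Conditions~3.i and~3.ii hold, by Corollary~\ref{cor:mask} below and because $\Sigma$ is a graph over a convex set with both projections onto. Every edge is covered, but $(1,2)$ is not. Thus every sparsest fit is correct everywhere up to scale, while a fit with one extra edge can be arbitrarily wrong. The proof is in App.~\ref{app:gen}.

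\section{Consequences for Concept-Pair Models}

\paragraph{Masks with a shared compatibility function.} For the architecture of~\cite{causalbind} with a suitable non-bilinear compatibility, our conditions can be read off the mask.

\begin{corollary}\label{cor:mask}
Consider a token score $S=a+b+\sum_{ij}\M_{ij}\phi(c_i^M,c_j^P)$. Suppose that $\M$ has no zero row or column, and that its support contains a matching of size $\nu\ge6+5/d$. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $\phi(s,t)=\psi(\langle s,t\rangle)$, where $\psi$ is real-analytic on $\R$ and not a polynomial; or
\item $d=1$, and $\phi$ is real-analytic on $\R^2$ and not a finite sum of products $f_1(s)f_2(t)$.
\end{enumerate}
Then Condition~3.i holds and $\Sigma^*$ is dense in $\Sigma$, for all encoders, all $a,b$ and all $\Omega$.
\end{corollary}

Eleven disjoint edges always suffice, and seven suffice when $d\ge5$. Every mask whose row supports and column supports form antichains, as in~\cite{causalbind}, qualifies once $K_M,K_P\ge16$ (App.~\ref{app:cor}). So does the $11\times11$ all-ones mask.

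\paragraph{From identifiability to estimation.} A contrastive critic estimates a density ratio and therefore absorbs the testing bias. Our results suggest a different objective: accept every observed binder, and as few other pairs as possible.

\begin{corollary}\label{cor:est}
Assume the hypotheses of Theorem~\ref{thm:gen}(a). Let $\mathcal F\ni S$ be a class of token scores with at most $|E|$ edges. Suppose that $\mathcal F$ is compact under locally uniform convergence and that its members have null zero sets. Fix a probability measure $\mathsf m$ on $\Omega$ with positive density. Given the first $n$ of a sequence of independent samples from $p^{\mathcal D}$, let $\widehat S_n$ minimize $\mathsf m\{F>0\}$ over those $F\in\mathcal F$ that are nonnegative at all $n$ samples. Then, almost surely, every limit point of $(\widehat S_n)$ is a positive multiple of $S$.
\end{corollary}

\section{Conclusion}

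When activity is defined by a cut-off and the contact rank is large, a local binding mechanism is constrained by the shape of the binder set, whatever the testing frequencies. With sufficient nonlinearity, and either coverage or analyticity, this shape identifies the concepts. Locality of the terms and sparsity of the graph play different roles. Locality gives rigidity, while sparsity lowers the coverage needed to predict untested pairs.

\appendix
\renewcommand{\thesection}{A\arabic{section}}

\section{Extended Related Work}\label{app:related}

\paragraph{Causal representation learning.} The closest results~\cite{causalbind,morioka} use a joint density. Others use conditional distributions~\cite{hyvarinen,yi}, probabilities or logits~\cite{roeder,nielsen}, or the values of an additive decoder~\cite{lachapelle}. We observe only a sign. Support geometry has been used for polynomial decoders with independent supports or interventions~\cite{ahuja}. In Lemma~\ref{lem:local}, the step that deduces block structure from independent second derivatives is the argument of~\cite{hyvarinen,lachapelle}. The work of this paper is in reaching an equation to which it applies. Theorem~\ref{thm:gen} is a relative of Cartesian-product extrapolation~\cite{lachapelle}.

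\paragraph{Selection bias.} Recovery from selection usually restricts the selection mechanism or the population, either parametrically~\cite{heckman}, graphically~\cite{bareinboim}, or through classes of distributions~\cite{qiu}. We do not recover the population. We recover the score while leaving the testing density free.

\paragraph{Ordinal and threshold data.} A decision boundary determines a linear index in observed covariates up to scale~\cite{manski}. A complete preference order determines an additive utility in observed attributes~\cite{debreu}. Rankings determine Euclidean configurations~\cite{arias}, and the unit-distance relation determines Euclidean geometry in dimension at least two~\cite{beckman}. In these results either the coordinates or the form of the score is known. Here both are unknown, and only one level is observed.

\paragraph{CR geometry.} A hypersurface in a product, taken up to separate changes of coordinates, is a para-CR structure~\cite{hill}, a real analogue of the objects of Chern and Moser~\cite{chern}. We borrow the general strategy of CR rigidity proofs~\cite{webster,ehz}, in which a curvature identity is followed by an algebraic lemma. Those theorems concern embeddings into a quadric in low codimension. In our language, that would require the score to be a short sum of products. Local scores can have infinite separable rank, and Lemma~\ref{lem:alg} uses locality instead.

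\section{Theoretical Framework and Proofs}

\subsection{Notation}

Subscripts on functions denote derivatives along constant coordinate vectors. Unprimed vectors belong to the molecule side and primed vectors to the protein side. On $\Sigma$ we put
\[
\xi=d_xS,\qquad \xi'=d_yS,\qquad H=\ker\xi,\qquad H'=\ker\xi',\qquad g(u,u')=S_{uu'}.
\]
Both projections of $\Sigma$ are submersions. The fibre $\Sigma_x$ over a molecule has tangent space $H'$, and the fibre over a protein has tangent space $H$. We write $O(S^k)$ for a smooth multiple of $S^k$. Near $\Sigma$ the function $S$ is a coordinate, so a smooth function that vanishes on $\Sigma$ is $O(S)$.

An encoder extends locally to a coordinate system, which we call \emph{adapted}. For each added coordinate we set $N(i)=\{i\}$. Vectors $u,v$ are \emph{separated} if $u$ vanishes on $\bigcup_{i\in\supp v}N(i)$. In adapted coordinates, separated vectors satisfy $S_{uv}=a_{uv}(x)$, and likewise $S_{u'v'}=b_{u'v'}(y)$.

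We use three elementary facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item If $g$ vanishes on a product of subspaces of codimensions $k$ in $H$ and $k'$ in $H'$, then $\rho\le k+k'$.
\item The common kernel of $k$ linear forms on $\R^n$ is spanned by vectors with at most $k+1$ nonzero entries.
\item Let $t$ be a coordinate with $\partial_tS\ne0$ at a point of $\Sigma$. A function that is independent of $t$ and vanishes on $\Sigma$ near this point vanishes on a neighbourhood of the point.
\end{enumerate}

\subsection{Theorem~\ref{thm:neg}: Non-Identifiability}\label{app:neg}

\begin{proof}
(a) Given $\tS$, take a testing density proportional to $p^{\mathcal T}\sigma(S)/\sigma(\tS)$. It is integrable because $\tS$ is bounded on $\Omega$.

(b) Let $\X$ and $\Y$ be positive orthants and $\Omega=\X\times\Y$. For scalars $x_0,y_0$ and tokens $x_1,x_2,y_1,y_2\in(0,\infty)^d$, put
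\begin{align*}
S&=\log y_0-\log x_0+\log(1+\langle x_1,y_1\rangle)-\log(1+\langle x_2,y_2\rangle),\\
\tS&=y_0(1+\langle x_1,y_1\rangle)-x_0(1+\langle x_2,y_2\rangle)\\
&=y_0-x_0+\tfrac12\langle x_1+x_0x_2,\ y_0y_1-y_2\rangle+\tfrac12\langle x_1-x_0x_2,\ y_0y_1+y_2\rangle.
\end{align*}
The last line exhibits $\tS$ as a token score with mixed concepts. For the scalar example put
\begin{align*}
S&=\log y_0-\log x_0+\log(x_1+y_1)+\log(x_2+y_2)-\log(x_3+y_3)-\log(x_4+y_4),\\
\tS&=y_0(x_1+y_1)(x_2+y_2)-x_0(x_3+y_3)(x_4+y_4).
\end{align*}
Expand $\tS$, and write $x_1x_2$ and $y_3y_4$ as differences of squares. This gives a token score with concepts
\[
(x_0,\ x_1+x_2,\ x_1-x_2,\ x_0x_3,\ x_0x_4),\qquad (y_0,\ y_0y_1,\ y_0y_2,\ y_3+y_4,\ y_3-y_4),
\]
and with $\tilde a=-x_0x_3x_4$ and $\tilde b=y_0y_1y_2$.

In both examples the signs of $S$ and $\tS$ agree. The spaces $H,H'$ project isomorphically onto the true token coordinates, where $d_xd_yS$ is block diagonal and invertible. Hence $\rho=2d$ and $\rho=4$, respectively.

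For $|\alpha|\ge1$, the derivative $\partial^\alpha s_i$ is a nonzero multiple of the monomial $\zeta_i^\alpha$, where $\zeta_i=y_i/(1+\langle x_i,y_i\rangle)$ in the first example and $\zeta_i=1/(x_i+y_i)$ in the second. The map $y_i\mapsto\zeta_i$ is a local diffeomorphism. So these derivatives, of all orders, are linearly independent modulo constants. With the symmetric statement this gives Condition~3.i. It also shows that $S$ is not a finite sum of products on any open set. As $\tS$ is a polynomial, \eqref{eq:gauge} is impossible.

(c) Take $S=\langle x,y\rangle$ on $\R^{Kd}\times\R^{Kd}$, so that $\rho=Kd-2$. Put $A=1+|x|^2$ and $B=1+|y|^2$. Then $ABS=\langle Ax,By\rangle$, and $x\mapsto A(x)x$ and $y\mapsto B(y)y$ are diffeomorphisms.
\end{proof}

\subsection{Theorem~\ref{thm:rigid}: Rigidity of the Binder Set}\label{app:rigid}

\subsubsection{Proof Sketch}

We use the molecule coordinates of one score and the protein coordinates of the other. In this mixed chart the unknown maps between the encoders never appear. Write $\tS=e^\ell S$. Two molecule derivatives remove the interaction terms of $\tS$, and two protein derivatives remove those of $S$. What remains on $\Sigma$ is a bilinear relation between $d_xd_yS$ and $d_xd_y\ell$. At high contact rank it forces $d_xd_y\ell$ to vanish on $H\times H'$. Integration gives \eqref{eq:gauge} up to $O(S^3)$, and a second use of locality removes the error.

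\subsubsection{Two Lemmas}

A \emph{piece} is a nonempty open subset of $\Sigma^*$.

\begin{lemma}[The normal direction moves]\label{lem:move}
There is no piece on which $\xi(x,y)\in V_x$ for subspaces $V_x$ of dimension at most $d+2$ that depend only on $x$. The same holds with the modalities exchanged.
\end{lemma}

\begin{proof}
Differentiating along $\Sigma_x$ would give $g(\cdot,u')\in V_x$ for all $u'\in H'$. Then $\rho\le d+2$.
\end{proof}

\begin{lemma}[Algebraic rigidity]\label{lem:alg}
Let $H=\ker\xi\subset\R^m$ and $H'=\ker\xi'\subset\R^n$ be hyperplanes. Fix index sets $N(i)\ni i$ and $N'(j)\ni j$ of size at most $d$, and bilinear forms $Q$ on $\R^m$ and $Q'$ on $\R^n$. Call $(u,v)\in H\times H$ \emph{admissible} if $u,v$ are separated and $Q(u,v)=0$. Define admissible pairs in $H'$ likewise.

Let $g,\mu$ be bilinear forms on $H\times H'$. Suppose that $g$ has rank $\rho\ge5d+3$, that $g(e_i,\cdot)=0$ whenever $\xi_i=0$, and that
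\begin{equation}\label{eq:four}
g(u,u')\mu(v,v')+g(u,v')\mu(v,u')+g(v,u')\mu(u,v')+g(v,v')\mu(u,u')=0
\end{equation}
for all admissible $(u,v)$ and $(u',v')$. Then $\mu=0$.
\end{lemma}

\begin{proof}
Write $g_v=g(v,\cdot)$ and $\mu_v=\mu(v,\cdot)$, which are linear forms on $H'$.

\emph{(a) If $v\in H$ has at most two nonzero entries, then $\mu_v\in\R g_v$.}
Otherwise $\mu_v$ does not vanish on $H'\cap\ker g_v$. By (F2), this space contains a vector $v'$ with at most three nonzero entries and $\mu(v,v')\ne0$. Put
\[
U=\{u\in H:(u,v)\text{ admissible}\},\qquad U'=\{u'\in H'\cap\ker g_v:(u',v')\text{ admissible}\}.
\]
Their codimensions in $H$ and $H'$ are at most $2d+1$ and $3d+2$. For $u\in U$ and $u'\in U'$, the last two terms of \eqref{eq:four} vanish, so
\[
g\big(u,\ \mu(v,v')u'+\mu(v,u')v'\big)=0.
\]
The map $u'\mapsto\mu(v,v')u'+\mu(v,u')v'$ is injective on $U'$, because $u'$ and $v'$ have disjoint supports. Its image $U''$ lies in $\ker g_v$. Hence $g$ vanishes on $(U+\R v)\times U''$. Since $v\notin U$, (F1) gives $\rho\le2d+(3d+2)$, a contradiction.

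\emph{(b) We have $\mu=cg$ for a scalar $c$.}
Fix $i_0$ with $\xi_{i_0}\ne0$. For each $i$ with $\xi_i\ne0$, put $v_i=e_i/\xi_i-e_{i_0}/\xi_{i_0}$. By (a), $\mu_{v_i}=c_ig_{v_i}$. If $g_{v_i}$ and $g_{v_k}$ are independent, then (a) applied to $v_i-v_k$ gives $c_i=c_k$.

The $v_i$, together with the $e_i$ for which $\xi_i=0$, span $H$. For the latter, $g_{e_i}=0$ by hypothesis, and so $\mu_{e_i}=0$ by (a). Thus the forms $g_{v_i}$ span a space of dimension $\rho\ge2$. Any two nonzero ones are either independent or both independent of a third. Their constants $c_i$ therefore agree, which proves (b).

\emph{(c) We have $c=0$.}
By (F2), choose $v\in H$ and $v'\in H'$, each with at most two nonzero entries, such that $g(v,v')\ne0$. If $(u,v)$ and $(u',v')$ are admissible and $g(u,v')=0$, then \eqref{eq:four} reads $2c\,g(u,u')g(v,v')=0$. Such $u$ and $u'$ fill subspaces of codimensions at most $2d+2$ and $2d+1$. Since $\rho>4d+3$, (F1) gives $c=0$.
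\end{proof}

\subsubsection{Full Proof of Theorem~\ref{thm:rigid}}

\begin{proof}
The points near which \eqref{eq:gauge} holds form an open set. It therefore suffices to find one in an arbitrary piece, and we may pass to smaller pieces finitely often. Below, ``on $\Sigma$'' refers to the current piece.

Choose coordinates $x$ adapted to $\tS$, with sets $N(i)$, and coordinates $y$ adapted to $S$, with sets $N'(j)$. For separated vectors,
\begin{equation}\label{eq:sep}
\tS_{uv}=\tilde a_{uv}(x),\qquad S_{u'v'}=b_{u'v'}(y).
\end{equation}
After shrinking the piece, we may assume the following. The first statement uses Lemma~\ref{lem:move}.
\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item For each $i$, there is $k\notin N(i)$ such that $\xi_k$ is nowhere zero on $\Sigma$. For each $j$, there is $l\notin N'(j)$ such that $\xi'_l$ is nowhere zero on $\Sigma$.
\item Each $\xi_i$ is either nowhere zero or identically zero on $\Sigma$.
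\end{enumerate}

\paragraph{Step 1: Unique continuation.} \emph{Suppose that a smooth $f$ vanishes on $\Sigma$ together with its derivatives of order at most two, and that $f_{x_ix_ky_j}=0$ near $\Sigma$ for all $i,j$ and all $k\notin N(i)$. Then $f=0$ near $\Sigma$.}

Indeed, (G1) and (F3) give $f_{x_iy_j}=0$ near $\Sigma$ for all $i,j$. So $f_{x_i}$ is locally independent of $y$, and vanishes by (F3). Then $f$ is locally independent of $x$, and vanishes by (F3).

\paragraph{Step 2: The ratio is positive.} The open sets $\Omega\cap\{S>0>\tS\}$ and $\Omega\cap\{\tS>0>S\}$ are null, hence empty. So $\tS$ vanishes on $\Sigma$, and $\tS=\lambda S$ nearby with $\lambda$ smooth and nonnegative.

Suppose that $\lambda$ vanishes on the whole piece. Then $d\lambda=0$ there, since these points are minima. So $\tS=O(S^3)$. By \eqref{eq:sep} and Step~1, $\tS=0$ near $\Sigma$. This is impossible, because $\tS>0$ almost everywhere on the binder set. After shrinking, we can therefore write $\tS=e^\ell S$ with $\ell$ smooth.

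\paragraph{Step 3: The four-term identity.} Fix $(x_0,y_0)\in\Sigma$. Let $Q,Q'$ be the Hessians of $\tilde a$ at $x_0$ and of $b$ at $y_0$, and let $\mu(u,u')=\ell_{uu'}(x_0,y_0)$. Take admissible pairs $(u,v)$ and $(u',v')$. By \eqref{eq:sep}, $\tS_{uv}(x_0,y)=0$ for all nearby $y$. That is,
\[
S_{uv}+\ell_uS_v+\ell_vS_u+(\ell_{uv}+\ell_u\ell_v)S=0\qquad\text{at }(x_0,y).
\]
Apply $\partial_{u'}\partial_{v'}$ and evaluate at $y_0$. The quantities $S,S_u,S_v,S_{u'},S_{v'}$ and $S_{u'v'}$ vanish there. All $x$-derivatives of $S_{u'v'}$ vanish by \eqref{eq:sep}. The remaining four terms give \eqref{eq:four}.

If $\xi_i=0$ at the point, then $\xi_i=0$ on $\Sigma$ by (G2). Differentiating along $\Sigma_{x_0}$ gives $g(e_i,\cdot)=0$ on $H'$. Lemma~\ref{lem:alg} now shows that
\begin{equation}\label{eq:mu}
d_xd_y\ell=0\quad\text{on }H\times H',\text{ at every point of }\Sigma.
\end{equation}

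\paragraph{Step 4: Integration.} Restrict the functions $\ell_{x_i}$ and $\xi_i$ to a fibre $\Sigma_x$. By \eqref{eq:mu}, there is a smooth one-form $\omega$ on $\Sigma_x$ with $d(\ell_{x_i})=\xi_i\,\omega$ for all $i$. Taking exterior derivatives gives $d\xi_i\wedge\omega+\xi_i\,d\omega=0$. At a given point, multiply by the entries of $u\in H$ and sum over $i$. This yields $g(u,\cdot)\wedge\omega=0$ on $H'$ for all $u\in H$. As $\rho\ge2$, we get $\omega=0$.

So $d_x\ell$ is locally constant along the fibres $\Sigma_x$. The same argument applies to $d_y\ell$. After shrinking, there are smooth one-forms $\theta(x)$ and $\theta'(y)$ such that
\[
d_x\ell=\theta(x),\qquad d_y\ell=\theta'(y)\qquad\text{at the points of }\Sigma.
\]
The restriction of $\theta+\theta'$ to $\Sigma$ is exact, so $d\theta+d\theta'$ vanishes on pairs of vectors tangent to $\Sigma$. If $u\in H$, then $(u,0)$ is tangent. For every $w$, some $(w,w')$ is tangent. Hence $d\theta(u,w)=0$. A two-form whose kernel contains a hyperplane is zero. Thus $\theta$ is closed, and so is $\theta'$ by symmetry.

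Locally write $\theta=d\log A$ and $\theta'=d\log B$. The full differential of $\ell-\log A-\log B$ vanishes at the points of $\Sigma$. On a connected piece, we may rescale $A$ so that the function itself vanishes too. It is then $O(S^2)$, and
\[
f:=\tS/B-AS=O(S^3).
\]
By \eqref{eq:sep}, for separated $u,v$ and separated $u',v'$,
\begin{equation}\label{eq:f4}
f_{uvu'v'}=\tilde a_{uv}(x)\,(1/B)_{u'v'}(y)-A_{uv}(x)\,b_{u'v'}(y).
\end{equation}

\paragraph{Step 5: The error is $O(S^5)$.} Write $f=\eta S^3$ and fix a point of $\Sigma$. Take $v=e_i$ and $v'=e_j$ with $\xi_i\xi'_j\ne0$. Let $u\in H$ be separated from $v$ with $\tilde a_{uv}=0$, and let $u'\in H'$ be separated from $v'$ with $b_{u'v'}=0$. The right side of \eqref{eq:f4} is zero. Since $S=S_u=S_{u'}=0$, the left side is $6\eta\,\xi_i\xi'_j\,g(u,u')$. The vectors $u$ and $u'$ each fill a subspace of codimension at most $d+1$. By (F1), $\eta=0$ at the point. Hence $f=\eta_1S^4$ for a smooth $\eta_1$.

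For $k\notin N(i)$ and $l\notin N'(j)$, equation \eqref{eq:f4} now gives
\[
24\,\eta_1\,\xi_i\xi_k\,\xi'_j\xi'_l=\tilde a_{x_ix_k}(1/B)_{y_jy_l}-A_{x_ix_k}b_{y_jy_l}\qquad\text{on }\Sigma.
\]
By (G1), we can fix $i$, $j$ and $l\notin N'(j)$ so that $\xi_i\xi'_j\xi'_l$ is nowhere zero. Now let $k$ vary. Wherever $\eta_1\ne0$ on $\Sigma$, we obtain
\[
\xi\in V_x:=\operatorname{span}\big(\{dx_k:k\in N(i)\}\cup\{d(\tilde a_{x_i}),\,d(A_{x_i})\}\big).
\]
This space has dimension at most $d+2$. By Lemma~\ref{lem:move}, $\eta_1=0$ on $\Sigma$. So $f=O(S^5)$.

\paragraph{Step 6: The error vanishes.} Fix $i,j$, $k\notin N(i)$ and $l\notin N'(j)$. By \eqref{eq:f4},
\[
h:=f_{x_ix_ky_jy_l}=\langle r(x),r'(y)\rangle
\]
for smooth $\R^2$-valued functions $r,r'$. By Step~5, $h=0$ on $\Sigma$. We claim that $h=0$ near a smaller piece.

The projections of $\Sigma$ are open maps, so the claim is clear if $r$ or $r'$ vanishes on some smaller piece. Otherwise shrink so that neither has a zero. Let $t(x)$ and $t'(y)$ be the values of a local coordinate on the projective line at $\R r(x)$ and at $r'(y)^\perp$. Then $t(x)=t'(y)$ on $\Sigma$, so $dt$ vanishes on $H$. Where $dt\ne0$, we would have $\xi\in\R\,dt(x)$, which Lemma~\ref{lem:move} excludes. Thus $t$ is locally constant, $t'$ equals the same constant, and $h=0$ nearby.

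Apply the claim to each of the finitely many quadruples of indices. For $k\notin N(i)$, the function $f_{x_ix_ky_j}$ is then independent of every $y_l$ with $l\notin N'(j)$, and it vanishes on $\Sigma$. By (G1) and (F3), it vanishes near $\Sigma$. Step~1 gives $f=0$, which is \eqref{eq:gauge}.

Finally, \eqref{eq:gauge} implies \eqref{eq:cross} on a nonempty open subset of the connected set $\X^2\times\Y^2$. For real-analytic scores, \eqref{eq:cross} therefore holds everywhere.
\end{proof}

\subsection{Theorem~\ref{thm:ident}: Identifiability of Concepts and Score}\label{app:ident}

\subsubsection{Removing the Factors}

\begin{lemma}\label{lem:local}
Let $S,\tS$ be token scores, where $S$ satisfies Condition~3.i and $K_M,K_P\ge2$. Suppose that \eqref{eq:gauge} holds on a product $U\times V$ of connected open sets. Then $A$ and $B$ are constant. Moreover, for each $x\in U$ there is an injection $\pi$ such that $\ker dc_i^M=\ker d\tilde c^M_{\pi(i)}$ at $x$ for all $i$. The same holds on $V$ for the protein concepts.
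\end{lemma}

\begin{proof}
By symmetry we treat the molecule side, and we drop the superscript $M$. The argument is local in $x$. Write $F\sim G$ if $F-G$ does not depend on $y\in V$. A \emph{combination of order $k$} is an expression
\[
L=\gamma_0(x)S+\sum_i\sum_{1\le|\alpha|\le k}\gamma_{i\alpha}(x)\,\partial^\alpha s_i(c_i(x),y)
\]
with smooth coefficients on an open subset of $U$. It is \emph{trivial} if all its coefficients vanish.

Use coordinates adapted to $S$, and let $w$ be a coordinate direction of token $i$, also viewed as a multi-index. Since $\partial_wS\sim\partial^ws_i$, the product rule gives a combination $D_wL\sim\partial_wL$ of order $k+1$. Its coefficient of $S$ is $\partial_w\gamma_0$. Its coefficient of $\partial^{\alpha+w}s_i$ is $\gamma_{i\alpha}+\partial_w\gamma_{i,\alpha+w}$, where $\gamma_{i0}=\gamma_0$ and coefficients beyond order $k$ are zero. Downward induction on $|\alpha|$ shows:
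\begin{equation}\label{eq:triv}
\text{if $D_wL$ is trivial for every such $w$, then $L$ is trivial.}
\end{equation}

\emph{Claim 1: a combination of order $3$ with $L\sim0$ is trivial.}
On an open set where $\gamma_0\ne0$, divide so that $\gamma_0=1$. Each $D_wL$ then has order $4$, has no $S$ term, and satisfies $D_wL\sim0$. It is trivial by Condition~3.i and continuity. This contradicts \eqref{eq:triv}. So $\gamma_0=0$, and Condition~3.i gives the claim.

\emph{Claim 2: a combination of order $2$ with $L\sim\gamma(x)\beta(y)$, for smooth $\gamma,\beta$, is trivial.}
Where $\gamma\ne0$, we have $D_w(L/\gamma)\sim0$, so Claim~1 and \eqref{eq:triv} apply. In the interior of $\{\gamma=0\}$, Claim~1 applies directly. These two open sets have dense union.

Now take coordinates adapted to $\tS$. Group them into blocks, one for each token of $\tS$ and one for each added coordinate. Let $u,v$ be coordinate directions in different blocks. Then $(AS)_{uv}=\tilde a_{uv}(x)/B(y)$. By the chain rule,
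\[
(AS)_{uv}\sim A_{uv}S+\sum_i\nabla s_i\cdot\big(A_u\partial_vc_i+A_v\partial_uc_i+A\,\partial_u\partial_vc_i\big)+A\sum_i\nabla^2s_i(\partial_uc_i,\partial_vc_i),
\]
where $\nabla$ acts on the token argument. By Claim~2 this combination is trivial.

The second-order coefficients show that the polynomial $\langle\partial_uc_i,\zeta\rangle\langle\partial_vc_i,\zeta\rangle$ in $\zeta\in\R^d$ is zero. At a given point, choose $v$ with $\partial_vc_i\ne0$, and let $\pi(i)$ be its block. Near that point, $\partial_uc_i=0$ for every $u$ outside $\pi(i)$. Since $dc_i$ has rank $d$, the block has dimension $d$, and its differential has the same kernel as $dc_i$. The map $\pi$ is injective because $(c_i)_i$ is a submersion. The block $\pi(i)$ is a token of $\tS$ once we exclude added coordinates, which we do below.

For the same $u$ and $v$, the first-order coefficient reduces to $A_u\partial_vc_i=0$. Thus $A_u=0$ for all $u$ outside $\pi(i)$. Taking two different $i$ gives $dA=0$. By symmetry $dB=0$, so $\tS$ is a constant multiple of $S$.

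If $\pi(i)$ were an added coordinate $v$, then $\tS_v\sim0$ and hence $S_v\sim0$. But $S_v\sim\sum_k\nabla s_k\cdot\partial_vc_k$ with $\partial_vc_i\ne0$. This contradicts Claim~1.
\end{proof}

\subsubsection{Full Proof of Theorem~\ref{thm:ident}}

\begin{proof}
In both cases $\Sigma^*\ne\emptyset$. As $\rho\le d\min(K_M,K_P)$, we have $K_M,K_P\ge2$. Let $\Sigma^\circ$ be the dense open subset of $\Sigma^*$ given by Theorem~\ref{thm:rigid}. By Lemma~\ref{lem:local}, $\tS$ is a positive constant multiple of $S$ near each point of $\Sigma^\circ$.

\paragraph{Step 1: One constant.} Assume 3.ii. As in Step~2 of the previous proof, $\tS=\lambda S$ near all of $\Sigma$, with $\lambda$ smooth. We have $d\lambda=0$ on the dense subset $\Sigma^\circ$. So $\lambda$ is a constant $\kappa$ on the connected manifold $\Sigma$. Hence $\tS=\kappa S$ near $\Sigma^\circ$. The kernel conclusion of Lemma~\ref{lem:local} holds on the projection of $\Sigma^\circ$, which is dense in $\X$.

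Assume 3.iii instead. Then $\tS=\kappa S$ everywhere by analytic continuation, and Lemma~\ref{lem:local} applies on all of $\X\times\Y$.

\paragraph{Step 2: One relabelling.} For each injection $\pi$, let $Z_\pi$ be the set of $x$ at which $\ker dc_i^M=\ker d\tilde c^M_{\pi(i)}$ for all $i$. These finitely many sets are closed. They are disjoint, because distinct tokens of a submersion have distinct kernels. By Step~1 their union is dense, so it is $\X$. Since $\X$ is connected, a single $Z_\pi$ equals $\X$.

Level sets of tokens are connected, so each of $c_i^M$ and $\tilde c^M_{\pi(i)}$ is constant on the level sets of the other. Hence $\tilde c^M_{\pi(i)}=h_i^M\circ c_i^M$ for a bijection $h_i^M$ between their ranges. Submersions have smooth local sections, so $h_i^M$ and its inverse are smooth. The protein side is the same.

\paragraph{Step 3: The graph.} Relabel the tokens of $\tS$ and absorb the diffeomorphisms into its interaction terms. The true tokens are then among those of $\tS$. Put $\phi_{ij}=0$ for pairs that involve an additional token. Then
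\begin{equation}\label{eq:blocks}
d_xd_y(\tS-\kappa S)=\sum_{i,j}(d\tilde c_i^M)^{\top}\,\partial_1\partial_2(\tilde\phi_{ij}-\kappa\phi_{ij})\,d\tilde c_j^P.
\end{equation}
The encoders are submersions, so the left side vanishes at a point exactly when every matrix $\partial_1\partial_2(\tilde\phi_{ij}-\kappa\phi_{ij})$ does. Under 3.iii it vanishes everywhere, and the graphs agree.
\end{proof}

\subsection{Theorem~\ref{thm:gen}: Generalization to Untested Pairs}\label{app:gen}

\begin{proof}
(a), (b) Apply Theorem~\ref{thm:ident}, normalize as in \eqref{eq:blocks}, and put $D=\tS-\kappa S$. The function $D$ vanishes near a dense subset of $\Sigma$, so all its derivatives vanish on $\Sigma$. By \eqref{eq:blocks},
\[
\partial_1\partial_2\tilde\phi_{ij}=\kappa\,\partial_1\partial_2\phi_{ij}\qquad\text{on }\Sigma_{ij}.
\]
For a covered pair, this holds everywhere by continuity. In case (a), every edge of $S$ is therefore an edge of $\tS$, and the bound $|E|$ leaves room for no other. In case (b), the identity holds for all pairs. In both cases the graphs agree and $d_xd_yD=0$ on $\X\times\Y$.

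Since $\Y$ is connected, $d_xD$ depends only on $x$. It vanishes on the dense projection of $\Sigma$, hence everywhere. Likewise $d_yD=0$. So $D$ is constant, and it is zero on $\Sigma$.

(c) Let $G$ be the complement of the closure of $\Sigma_{ij}$ in $c_i^M(\X)\times c_j^P(\Y)$. It is open and nonempty. A slice of $\Omega$ over a point of $G$ contains no zero of $S$, so $S$ has constant sign on it.

Let $G_-\subseteq G$ be the set of points whose slice contains a pair with $S<0$. It is open, because $(c_i^M,c_j^P)$ is an open map. If $G_-\ne\emptyset$, take a nonzero smooth $\chi\le0$ with compact support in $G_-$. Otherwise take a nonzero smooth $\chi\ge0$ with compact support in $G$. In either case, adding $\tau\chi$ changes no sign in $\Omega$. The new score equals $S$ near $\Sigma$ but not everywhere, so it is not a multiple of $S$.
\end{proof}

\subsection{Proofs of the Corollaries}\label{app:cor}

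\begin{proof}[Proof of Corollary~\ref{cor:mask}]
\emph{Nonlinearity.} By symmetry we treat the molecule side. Encoders are open maps, so it suffices to prove independence for a dense set of token values $c=(c_1,\dots,c_{K_M})$. Suppose that $\sum\gamma_{i\alpha}\partial^\alpha s_i(c_i,y)$ is constant on an open set of $y$. The protein tokens vary independently on an open box. By analyticity, for each $j$ the function
\[
F_j(t)=\sum_i\M_{ij}\sum_{1\le|\alpha|\le4}\gamma_{i\alpha}\,\partial_1^\alpha\phi(c_i,t)
\]
is constant on $\R^d$. It suffices to deduce $\M_{ij}\gamma_{i\alpha}=0$ for all $i,j,\alpha$, since no row of $\M$ is zero.

In case (a), suppose that $c_i\ne0$ and $c_i\ne\pm c_k$ for $i\ne k$. For a dense set of $t$, the numbers $z_i=\langle c_i,t\rangle$ have distinct nonzero absolute values. Put $P_{ik}(t)=\sum_{|\alpha|=k}\gamma_{i\alpha}t^\alpha$, and let $\psi_n$ be the Taylor coefficients of $\psi$ at $0$. For $n\ge4$, the degree-$n$ part of the Taylor series of $F_j$ is
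\[
\psi_n\sum_i z_i^n\,R_i(n),\qquad R_i(n)=\M_{ij}\sum_{k=1}^4n(n-1)\cdots(n-k+1)\,P_{ik}(t)\,z_i^{-k}.
\]
It is zero, and $\psi_n\ne0$ for infinitely many $n$. If some polynomial $R_i$ were nonzero, the one with the largest $|z_i|$ would dominate the sum for large $n$. So every $R_i$ is zero. Hence $\M_{ij}P_{ik}(t)=0$ for a dense set of $t$, as required.

In case (b), the functions $\partial_1\partial_2\phi(\cdot,t)$ span an infinite-dimensional space $W$ of analytic functions. Otherwise, integrating twice would write $\phi$ as a finite sum of products. Choose the points $c_i$ in turn. The members of $W$ whose $3$-jets vanish at $c_1,\dots,c_{i-1}$ still form an infinite-dimensional space. Four independent ones have a Wronskian that is nonzero outside a discrete set, and we choose $c_i$ outside this set. This produces a dense set of $c$ for which the map from $W$ to the $3$-jets at all the $c_i$ is onto. The identity $dF_j/dt=0$ says that the functional with coefficients $\M_{ij}\gamma_{i\alpha}$ annihilates the image of this map. So these coefficients vanish.

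\emph{Contact rank.} Take any $\nu-1$ edges of the matching and relabel them as $(i,i)$. We claim that the analytic function
\[
\Delta=\det\big[\M_{ij}\,\partial_1\partial_2\phi(c_i,t_j)\big]_{i,j<\nu}
\]
is not identically zero.

First consider $\det[\M_{ij}k(c_i,t_j)]$ for a scalar kernel $k$ whose sections $k(\cdot,t)$ span an infinite-dimensional space. Choose the $t_j$ so that the sections $k(\cdot,t_j)$ are independent. The products $\prod_ik(c_i,t_{\pi(i)})$, indexed by permutations $\pi$, are then independent functions of $c$. The identity permutation has coefficient $\prod_i\M_{ii}\ne0$, so the determinant is not identically zero. This settles case (b).

In case (a), put all tokens on the first coordinate axis. Then $\Delta$ is a product of $d$ scalar determinants of this kind. One has kernel $\psi'(st)+st\,\psi''(st)$, and the others have kernel $\psi'(st)$. Both kernels are non-polynomial analytic functions of $st$. Their sections at distinct positive $t$ are independent, by the dominance argument above. So each factor is a nonzero analytic function, and the claim follows.

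At any point of $\Sigma$, choose an adapted molecule coordinate in which $S$ has nonzero derivative. Select $\nu-1$ matching edges that avoid the token containing this coordinate, if there is one. Locally, $\Sigma$ is a graph over the other coordinates. Hence $\Delta\ne0$ at points of $\Sigma$ arbitrarily close to the given one. At those points $\rho\ge(\nu-1)d-2\ge5d+3$.
\end{proof}

\paragraph{Antichain masks.} Suppose that an antichain mask has no matching of size $11$. By K\H{o}nig's theorem, its support is covered by $k$ rows and at most $10-k$ columns. By symmetry we may assume $k\le5$. The supports of the remaining columns form an antichain of subsets of these $k$ rows. Sperner's theorem gives $K_P\le10-k+\binom{k}{\lfloor k/2\rfloor}\le15$. So $K_M,K_P\ge16$ forces a matching of size $11$. Such a mask also has no zero row or column.

\begin{proof}[Proof of Corollary~\ref{cor:est}]
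By Fatou's lemma, $F\mapsto\mathsf m\{F>0\}$ is lower semicontinuous on $\mathcal F$. The feasible set is compact and almost surely contains $S$. So a minimizer exists, and $\mathsf m\{\widehat S_n>0\}\le\mathsf m\{S>0\}$.

Almost surely, the samples are dense in the binder set. Every limit point $F\in\mathcal F$ is then nonnegative on the binder set, hence positive almost everywhere on it. By lower semicontinuity, $\mathsf m\{F>0\}\le\mathsf m\{S>0\}$. Thus $F$ fits, and Theorem~\ref{thm:gen}(a) applies.
\end{proof}

\section{Limitations}

Our observation model differs from the log-linear model of~\cite{causalbind}, and neither contains the other. We drop independence and the form of the selection probability. In exchange, we need a known tested region and data that reveal the cut-off. Encoders must be smooth submersions, so discrete concepts are excluded.

In the smooth case we generalize to new pairings of molecules and proteins that the boundary reaches. Generalization to targets far from all tested ones is proved only among real-analytic scores. Corollary~\ref{cor:est} gives consistency, with no rate and no efficient algorithm.

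Finally, we have not determined the exact rank threshold. For $d=1$, the smallest threshold for which Theorem~\ref{thm:rigid} holds lies between $5$ and $8$.

\end{document}
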